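# The Price of Moment Distributional Robustness in Well-Specified Tree Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment distributionally robust parsers are Fisher consistent when their scores are unrestricted. We ask how they behave when the features are only rich enough to contain the truth, so that labels follow a log-linear model in the parser's own features. We study the largest true risk of the robust parser over such problems with Bayes risk at most $r$. The setting is the population limit, with exact moment constraints, arc-factored features and Hamming loss. For non-projective dependency trees or arborescences on $n$ words and fixed $r>0$, this risk is asymptotic to $\min\{2r,1/2\}\,n$. It stays at $n/2$ for $1/4\le r\ll n/\log n$ and rises to $n$ for $r\gg n/\log n$. For undirected spanning trees and fixed $r$, it is asymptotic to only $3r\log n/\log\log n$. For any fixed set of binary outputs we find the exact asymptotics as $r\to0$. The leading constant is the ratio of the longest to the shortest edge of the output polytope.

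## 1 Introduction

A probabilistic parser and a distributionally robust parser can be built from the same information, the expectation of a feature vector. The first fits a conditional random field (CRF) with these moments. The second, proposed for trees by Li et al. [2022], minimizes the worst expected loss over the distributions that share them. It uses the evaluation loss, has a convex training objective and is Fisher consistent.

Fisher consistency lets the scores vary freely from one sentence to the next. A CRF needs much less: if the true conditional distribution belongs to the model, then maximum likelihood followed by minimum risk decoding attains the Bayes risk in the limit. This suggests a question. *When the CRF is correct, how much can be lost by giving its features to the robust parser?*

The answer depends strongly on the direction of the arcs. There are well-specified problems with one feature on which the Bayes parser misattaches at most one word in every four sentences, while every population robust parser misattaches about half of all words. At the same Bayes risk, a robust predictor of undirected trees makes only $O(\log n/\log\log n)$ errors per tree. The linear descriptions of these two kinds of trees are closely related, but their polytopes have very different edges.

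**Contributions.** Our main results concern the worst well-specified population problem, with exact moments, arc-factored features and Hamming loss.

1. We determine the asymptotic risk of the robust predictor of directed trees, with its leading constant, for Bayes risk $r\ll n/\log n$ and for $r\gg n/\log n$ (Theorem 1).
2. With three features and $r\le1$, we show that a risk of order $rn$ persists under every way of decoding the learned arc scores (Proposition 4).
3. We give the exact asymptotics for undirected trees when $r=o(n)$ (Theorem 5), and for every fixed binary output set when $r\to0$ (Theorem 6).

All proofs are in Appendix A.

## 2 Background and Related Works

### 2.1 Tree Structured Prediction

Let $\mathcal Y\subseteq\{0,1\}^{\mathcal E}$ be a finite set of at least two outputs, with loss $\ell(y,z):=\frac12\|y-z\|_1$. We write $\ell(p,q)$ for the expected loss between independent draws from $p$ and $q$. Inside inner products and norms, a distribution is identified with its mean vector. Note that $\ell$ is a metric and that $\ell(z,\cdot)$ is affine on $\{0,1\}^{\mathcal E}$. Logarithms are natural.

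Our trees live on the complete graph with root $0$ and words $1,\dots,n$. An *arborescence* gives each word one head and has no cycle. A *dependency tree* is an arborescence with exactly one arc leaving the root. The term *directed trees* refers to either family. For these and for undirected *spanning trees*, $\ell(y,z)=n-\langle y,z\rangle$ is the number of wrong arcs.

A *face* of $\mathcal Y$ is the set of outputs on a face of $\operatorname{conv}(\mathcal Y)$, including $\mathcal Y$ itself. Every face $F$ has an affine function $\chi_F$ that vanishes on $F$ and is at least $1$ on $\mathcal Y\setminus F$. An *edge* is a face $\{z,z'\}$, and its length is $\ell(z,z')$.

### 2.2 Maximum Likelihood

An *instance* consists of a finite input set $\mathcal X$, a distribution $\mathbb P$ on $\mathcal X\times\mathcal Y$, and features $\phi(x,y)\in\mathbb R^d$ that are affine in $y$, that is, arc-factored. It is *well specified* if
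$$\mathbb P(y\mid x)\propto\exp(\theta_0^\top\phi(x,y))\quad\text{for some }\theta_0\in\mathbb R^d .$$
For trees this is the matrix-tree CRF [Koo et al., 2007, McDonald and Satta, 2007].

A predictor $h$ maps inputs to distributions on $\mathcal Y$. Its risk under $\mathbb Q$ is $R_{\mathbb Q}(h):=\mathbb E_{\mathbb Q}\,\ell(h(X),Y)$. We denote the Bayes risk by $R^*:=\min_hR_{\mathbb P}(h)$, and the conditional Shannon entropy of $Y$ given $X$ under $\mathbb P$ by $H$.

### 2.3 Moment Distributional Robustness

We take the population problem of Li et al. [2022] with ambiguity radius zero, which is the setting of their consistency statement:
$$\mathcal B:=\{\mathbb Q:\mathbb Q_X=\mathbb P_X,\ \mathbb E_{\mathbb Q}\phi=\mathbb E_{\mathbb P}\phi\},\qquad V:=\min_h\max_{\mathbb Q\in\mathcal B}R_{\mathbb Q}(h).\tag{1}$$
A minimizer $h$ is a *robust predictor*. One is obtained by solving the dual problem
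$$\min_\theta\ \mathbb E_{\mathbb P}\Big[\min_p\max_{y'\in\mathcal Y}\ \ell(p,y')+\theta^\top\big(\phi(X,y')-\phi(X,Y)\big)\Big]\tag{2}$$
and playing an optimal $p$ at each input. This formulation belongs to a line of minimax methods that includes Grünwald and Dawid [2004], Farnia and Tse [2016], Fathony et al. [2018] and Mazuelas et al. [2023]. Its loss is also the max-min margin loss of Nowak-Vila et al. [2020].

### 2.4 Consistency with Restricted Features

The excess risk bounds of Farnia and Tse [2016] and Li et al. [2022] compare the learned predictor with $V$, and do not bound $V$ in terms of $R^*$. Nowak-Vila et al. [2020] compare with $R^*$, assuming that the score class contains a linear encoding of the Bayes *decision*. A well-specified model contains the log-probabilities, which is a different condition.

It is known that consistent convex surrogates can fail over restricted classes [Long and Servedio, 2010, 2013, Ben-David et al., 2012]. As in Long and Servedio [2010], our examples use noise on one group of inputs to steer the parameters on another. Here, however, all the noise must be generated by a log-linear model in the learner's own features. Corro [2023] proves the inconsistency of separable parsing losses, whereas the loss in Eq. (2) respects the tree constraint. To our knowledge, the worst-case gap in Eq. (1) under correct specification has not been determined before, even for binary labels.

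## 3 Directed Trees

### 3.1 Formulation

Taking suprema over well-specified instances with $R^*\le r$, define
$$\Pi(r):=\sup\ \min_{h\text{ robust}}R_{\mathbb P}(h),\qquad\overline\Pi(r):=\sup\ V .$$
Borrowing a phrase from Bertsimas and Sim [2004], we call $\Pi$ the *price of robustness*. It measures true risk, with ties broken in the learner's favor. Since $\mathbb P\in\mathcal B$, every robust predictor has true risk at most $V$, so $\Pi\le\overline\Pi$.

We prove lower bounds on $\Pi$ and matching upper bounds on $\overline\Pi$. The results therefore hold for every tie-breaking rule. Below, $A\sim B$ means $A/B\to1$.

**Theorem 1.** *Let $\mathcal Y$ be the arborescences or the dependency trees on $n$ words. Let $n\to\infty$, $r=r_n>0$ and $\Lambda:=\log(n^2/r)$.*

*(a) If $r=o(n/\log n)$, then*
$$\Pi(r)\sim\overline\Pi(r)\sim n\,\min\Big\{\frac{r\Lambda}{\log(n\Lambda)},\ \frac12\Big\}.$$
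*For fixed $r$ this is asymptotic to $n\min\{2r,1/2\}$.*

*(b) If $r\log n/n\to\infty$, then $\Pi(r)\sim\overline\Pi(r)\sim n$.*

*The lower bounds use one feature and at most three inputs.*

The price reaches $n/2$ at $r=1/4$. The Bayes risk can then grow by any factor $o(n/\log n)$ without changing the price to first order.

### 3.2 Upper Bounds

Under correct specification, $-\log\mathbb P(y\mid x)$ is a linear function of the features plus a function of $x$. This gives the classical equalizer property of exponential families [Grünwald and Dawid, 2004]:
$$\mathbb E_{\mathbb Q}\big[-\log\mathbb P(Y\mid X)\big]=H\qquad\forall\,\mathbb Q\in\mathcal B.\tag{3}$$
We read $H$ as a budget that the adversary may move between inputs. The next proposition limits the loss that this budget can cause.

**Proposition 2.** *For every well-specified instance on directed trees with $n\ge2$ and every $t>1$,*
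$$V\le\min\Big\{\frac{nH}{\log t}+tR^*,\ \ \frac n2+H\Big\}.$$

The second term explains the plateau. A bounded budget can make two heads plausible for every word, but raising the loss to $(1/2+\epsilon)n$ requires a budget linear in $n$. We derive this from a Bethe-type lower bound on the partition function, which follows from the inequality of Anari and Oveis Gharan [2017]. See also Straszak and Vishnoi [2019] for the link between such inequalities and the Bethe approximation.

### 3.3 Lower Bounds

Our hard instances have a *source* input, whose noise is spread over many small errors, and a *target* input, whose label is nearly deterministic. The adversary removes the noise at the source and spends the resulting budget at the target.

An *$(L,u)$-source*, for $L,u>0$, is a face $F_0$ and an output $z_0\in F_0$ such that the distribution on $F_0$ proportional to $e^{-L\ell(z_0,y)}$ has mean distance at least $u$ from $z_0$.

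A *target* consists of a face $F_1$, an output $z\in F_1$, a distribution $q$ on $F_1$, and an affine function $c$ that is nonnegative on $F_1$ with $c(z)=0$. Let $\mu_1\propto e^{-c}$ on $F_1$, and put
$$\kappa:=\mathbb E_qc,\qquad u_1:=\ell(z,\mu_1),\qquad v:=\max_{y\in F_1}\ell(q,y),\qquad\gamma:=v-\min_{y\in\mathcal Y}\ell(q,y).$$

**Proposition 3.** *Let $\mathcal Y$ be any output set, $r>0$ and $0<\lambda\le\eta<1$. Suppose there are an $(L,u)$-source with $u=(1-\eta)r/\eta$ and a target with*
$$q(z)\ge\lambda,\qquad0<\mathbb E_{\mu_1}c\le\kappa,\qquad Lu_1\le\eta\kappa .$$
*Then there is a well-specified instance with one feature, at most three inputs and $R^*\le r$, on which every robust predictor has true risk at least*
$$\min\Big\{1-\eta,\ \frac{(1-\eta)^2rL}{\kappa}\Big\}\Big(v-\frac\gamma\lambda\Big)-\frac{2r}\lambda.\tag{4}$$

For Theorem 1(a), the target consists of the two chains
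$$z:\ 0\to1\to\dots\to n,\qquad z':\ 0\to n\to\dots\to1.\tag{5}$$
They form an edge of length $n$. For fixed $r$, the source supplies a budget of about $2r\log n$. Log-odds of about $\log n$ make $z'$ negligible for the Bayes risk, so equalizing the two chains costs about $\frac12\log n$. The adversary can afford this on a fraction $\min\{4r,1\}$ of the sentences, and each of them costs the predictor $n/2$.

### 3.4 Inference

One could discard the equilibrium strategy and return the maximum weight tree under the learned scores, or recalibrate the scores first. A *decoder* is any rule, possibly randomized and depending on $\theta$, that sees the input only through its arc scores under $\theta$.

**Proposition 4.** *For directed trees, all sufficiently large $n$ and every $r\in(0,1]$, there is a well-specified instance with three features and $R^*\le r$ on which every minimizer of Eq. (2), with every decoder, has true risk at least $rn/15$.*

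In this instance, two sentences whose true trees share no arc receive identical learned scores.

## 4 Extensions

### 4.1 Undirected Spanning Trees

Without orientation, the chains in Eq. (5) differ in one edge. More generally, negative correlation forces the adversary to pay separately for each undirected edge that it changes.

**Theorem 5.** *Let $\mathcal Y$ be the spanning trees on $\{0,\dots,n\}$. Let $n\to\infty$, $0<r=o(n)$ and $\Lambda':=\log\frac{n^3}{r(1+r)}$. Then*
$$\Pi(r)\sim\overline\Pi(r)\sim\min\Big\{\frac{r\Lambda'}{\log\Lambda'},\ n\Big\}.$$
*For fixed $r$ this is asymptotic to $3r\log n/\log\log n$.*

### 4.2 General Polytopes

Let $\delta$ be the smallest distance between distinct outputs. A closest pair is an edge, because fixing the coordinates on which the pair agrees leaves no third output. So $\delta$ is also the length of the shortest edge. Let $D$ be the length of the longest edge.

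**Theorem 6.** *For every fixed $\mathcal Y\subseteq\{0,1\}^{\mathcal E}$ with $|\mathcal Y|\ge2$, as $r\to0$,*
$$\Pi(r)\sim\overline\Pi(r)\sim\frac D\delta\cdot\frac{r\log(1/r)}{\log\log(1/r)}.$$

Thus the robust predictor has no constant-factor guarantee relative to the Bayes risk on any output set. The ratio $D/\delta$ is $1$ for binary and one-hot multiclass labels. It is also $1$ for the bases of a matroid, whose edges are single exchanges [Gelfand et al., 1987]. For directed trees with $n\ge3$ it is $n$.

### 4.3 The Reverse Comparison and a Repair

Two elementary facts complete the comparison. The first is the triangle inequality argument familiar from Cover and Hart [1967].

**Proposition 7.** *Consider any instance, well specified or not.*

*(a) For any $\mathbb Q^\circ\in\mathcal B$, sampling from $\mathbb Q^\circ(\cdot\mid x)$ has worst-case risk at most $2V$.*

*(b) For any predictor $f$, append the arc-factored feature $\ell(f(x),y)$ to $\phi$. Then every robust predictor has true risk at most $R_{\mathbb P}(f)$.*

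The population maximum likelihood CRF, when it exists, lies in $\mathcal B$ by its first-order condition. Sampling from it therefore loses at most a factor $2$ under the robust criterion. In the other direction, Theorem 1 shows that the robust parser can lose a factor of about $2n$ in true risk at $r=1/4$. Part (b) removes this loss: in a well-specified instance, take $f$ to be the minimum risk decoder of the fitted CRF.

### 4.4 Positive Ambiguity Radius

Suppose the moments may deviate by $\varepsilon$ in some norm. The left side of Eq. (3) is then at most $H+\varepsilon\|\theta_0\|_*$, and Proposition 2 holds with this quantity in place of $H$.

On a fixed instance, the worst-case risk at radius $\varepsilon$ decreases to that at radius zero as $\varepsilon\to0$. The convergence is uniform in $h$ by Dini's theorem. Hence the bound of Proposition 3 persists, up to an arbitrarily small error, for all sufficiently small radii.

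## 5 Discussion and Conclusion

We determined how far the moment robust predictor can be from the Bayes predictor when its features specify the data correctly. Moment constraints allow the adversary to move entropy between sentences, and long edges of the output polytope turn a little entropy into many errors. This separates directed from undirected trees.

These are worst-case statements, and we do not claim that treebanks resemble the hard instances. For directed trees, the leading constant in the window $r=\Theta(n/\log n)$ remains open. It would also be useful to analyze the repair in Proposition 7(b) with finite samples.

## A Technical Proofs

We write $w^q:=\prod_aw_a^{q_a}$ and use two published results.

**Transfer currents** [Burton and Pemantle, 1993; Lyons and Peres, 2016, Chapter 4]. Let $\mu(T)\propto w^T$ on the spanning trees of a connected multigraph with weights $w>0$. Its marginals are $\bar\mu_a=w_ab_a^\top\Delta_w^+b_a$, where $b_a$ is the signed incidence vector of $a$ and $\Delta_w$ is the weighted Laplacian. The probabilities $\mu(S\subseteq T)$ are the principal minors of a positive semidefinite matrix. Hadamard's inequality therefore gives
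$$\mu(S\subseteq T)\le\prod_{a\in S}\bar\mu_a.\tag{6}$$

**Stable polynomials** [Anari and Oveis Gharan, 2017, Theorem 1.1]. Let $A(w)=\sum_SA_Sw^S$ and $B(w)=\sum_SB_Sw^S$ be multilinear real stable polynomials with nonnegative coefficients. For every $q\in(0,1)^{\mathcal E}$,
$$\sum_SA_SB_S\ \ge\ q^q(1-q)^{1-q}\ \inf_{w>0}\frac{A(w)}{w^q}\ \inf_{w>0}\frac{B(w)}{w^q}.\tag{7}$$

We begin by bounding the adversary's budget.

**Lemma 8.** *Suppose a deterministic predictor $f$ has $R_{\mathbb P}(f)\le r$.*

*(a) For directed trees and $r\le n$, $H\le r(\Lambda+1)$.*

*(b) For spanning trees and $r\le n$, $H\le r(\Lambda'+3)$.*

*(c) For any $\mathcal Y$ and $r\le\delta$, $H\le(r/\delta)\log(e|\mathcal Y|\delta/r)$.*

*Proof.* A bit with mean $p$ has entropy at most $p\log(e/p)$. By subadditivity and concavity, a random subset of an $N$-element set, with mean size at most $r\le N$, has entropy at most $r\log(eN/r)$. The same bound holds for its conditional entropy given $X$.

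(a) The set of words whose heads differ from those in $f(X)$ contributes at most $r\log(en/r)$. Their heads contribute at most $r\log n$.

(b) If $r\ge1$, describe the edges removed from $f(X)$ and the edges added. This gives
$$H\le r\log(en/r)+r\log(en^2/r)\le r(\Lambda'+3).$$
If $r<1$, let $J:=\ell(f(X),Y)$. Comparison with the geometric distribution bounds the entropy of $J$ by $(1+r)\log(1+r)-r\log r\le2r-r\log r$. Given $X$ and $J$, there are at most $n^{3J}$ possible trees. Hence $H\le r\log(n^3/r)+2r\le r(\Lambda'+3)$.

(c) The event $Y\ne f(X)$ has probability at most $r/\delta$. Describe its indicator and, when it occurs, the value of $Y$. ∎

**Proposition 2** (restated). *For well-specified instances on directed trees, $V\le nH/\log t+tR^*$ for all $t>1$, and $V\le n/2+H$.*

*Proof.* Fix $x$ and let $\mu:=\mathbb P(\cdot\mid x)$. Let $z$ be a Bayes output and $\rho:=\ell(z,\mu)$. If $\mu(y)\ge1/t$, then $\ell(z,y)\le t\rho$. Otherwise $\ell(z,y)\le n\le n\log(1/\mu(y))/\log t$. In both cases
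$$\ell(z,y)\le\frac{n\log(1/\mu(y))}{\log t}+t\rho .$$
Take expectations under any $\mathbb Q\in\mathcal B$. Eq. (3) and $\mathbb Q_X=\mathbb P_X$ give the first bound.

For the second bound, write $\mu(y)=e^{\langle\psi,y\rangle}/Z$, and define $\beta(s):=-s\log s+(1-s)\log(1-s)$ on $[0,1]$. We claim that
$$\log Z-\langle\psi,q\rangle\ \ge\ \sum_a\beta(q_a)\qquad\forall\,q\in\operatorname{conv}(\mathcal Y).\tag{8}$$
Consider arborescences first. By continuity we may assume that all $q_a\in(0,1)$. Regard each arc as an edge of an undirected multigraph, and set
$$A(w):=\prod_{j=1}^n\ \sum_{a\text{ entering }j}e^{\psi_a}w_a,\qquad B(w):=\sum_{T\text{ spanning tree}}w^T .$$
Both polynomials are multilinear and real stable. Indeed, $A$ is a product of nonnegative linear forms in disjoint variables, and $B$ is the determinant of a linear combination of positive semidefinite matrices by the matrix-tree theorem. Their common monomials are the arborescences, so $\sum_SA_SB_S=Z$.

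The weighted AM–GM inequality in each factor gives $A(w)/w^q\ge e^{\langle\psi,q\rangle}q^{-q}$.

For $B$, fix $w>0$ and let $m$ be the marginal vector of the spanning tree distribution with weights $w$. By Eq. (6), $w^T/B(w)\le m^T$ for every tree $T$. Average the logarithms over a distribution of trees with mean $q$. This gives $w^q/B(w)\le m^q\le q^q$, where the last step is Gibbs' inequality, since $\sum_am_a=\sum_aq_a=n$.

Substituting both bounds into Eq. (7) proves Eq. (8) for arborescences. For dependency trees, subtract $M$ from the score of every root arc and apply the arborescence case to $q$, which has root degree one. The left side becomes $\log\sum_ye^{\langle\psi,y\rangle-M(\deg_y(0)-1)}-\langle\psi,q\rangle$, summed over arborescences. Letting $M\to\infty$ gives Eq. (8).

Next let $c_0:=4(1-\log2)>1$ and $G(s):=\beta(s)-c_0s(\frac12-s)$. Then
$$G(0)=G(\tfrac12)=G'(\tfrac12)=0,\qquad G''(s)=-\frac1s+\frac1{1-s}+2c_0 .$$
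The function $G''$ is increasing and has its zero at some $s_0<\frac12$. So $G\ge0$ on $[s_0,1]$ by convexity, and then on $[0,s_0]$ by concavity. Summing over arcs and using Eq. (8),
$$c_0\Big(\frac n2-\|q\|_2^2\Big)\le\log Z-\langle\psi,q\rangle=\mathbb E_{y\sim q}[-\log\mu(y)].$$
The right side is nonnegative and $c_0>1$. Therefore
$$\ell(q,q)=n-\|q\|_2^2\le\frac n2+\mathbb E_{y\sim q}[-\log\mu(y)].$$
Against a given $\mathbb Q\in\mathcal B$, predict with $\mathbb Q(\cdot\mid x)$. By Eq. (3), the risk is at most $n/2+H$. The minimax theorem gives $V\le n/2+H$. ∎

**Proposition 3** (restated). *A source and a target satisfying the conditions of Section 3.3 yield a well-specified one-feature instance with $R^*\le r$, on which every robust predictor has true risk at least the quantity in Eq. (4).*

*Proof.* The mean distance in the source is continuous in $L$ and tends to zero as $L\to\infty$. Choose $L_0\ge L$ at which it equals $u$, and call the resulting distribution $\mu_0$. Put
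$$\alpha:=\min\{1-\eta,\ (1-\eta)^2rL/\kappa\},\qquad\nu:=\frac{q-\lambda\mathbf 1_z}{1-\lambda},$$
where $\mathbf 1_z$ is the point mass at $z$. Then $\nu$ is a distribution on $F_1$. Since $\lambda\le\eta$,
$$\alpha\,\mathbb E_\nu c=\frac{\alpha\kappa}{1-\lambda}\le(1-\eta)rL\le\eta uL_0,\qquad\alpha u_1<\eta r.\tag{9}$$

Give inputs $x_0,x_1,x_2$ the masses $\eta$, $\alpha$ and $1-\eta-\alpha$. For a large $M$, define
$$C(x_0,y):=L_0\ell(z_0,y)+M\chi_{F_0}(y),\quad C(x_1,y):=c(y)+M\chi_{F_1}(y),\quad C(x_2,y):=M\ell(z_0,y).$$
Let $\phi:=-C$ and $\theta_0:=1$. As $M\to\infty$, the three conditional distributions tend to $\mu_0$, $\mu_1$ and $\mathbf 1_{z_0}$. The risk of predicting $(z_0,z,z_0)$ tends to $\eta u+\alpha u_1<r$, so $R^*\le r$ for large $M$. Outputs outside the faces have probability exponentially small in $M$. Hence
$$b_M:=\mathbb E_{\mathbb P}C\ \longrightarrow\ b:=\eta uL_0+\alpha\,\mathbb E_{\mu_1}c\ \le\ 2(1-\eta)rL_0 .$$

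We first bound $V$. Let $h_0$ predict $z_0$, $q$ and $z_0$ at the three inputs. For large $M$ and all $x,y$,
$$\ell(h_0(x),y)\le v\,\mathbb 1(x=x_1)+C(x,y)/L_0 .$$
At $x_1$ this holds on $F_1$ by the definition of $v$, and off $F_1$ because $C\to\infty$. At the other two inputs it is immediate. Thus $V\le\alpha v+b_M/L_0$.

We next find a member of $\mathcal B$ that uses $\nu$ at $x_1$. The conditional distributions $(\mathbf 1_{z_0},\nu,\mathbf 1_{z_0})$ have mean cost $\alpha\mathbb E_\nu c<b$, by Eq. (9) and $\mathbb E_{\mu_1}c>0$. The conditional distributions $(\mu_0,\nu,\mathbf 1_{z_0})$ have mean cost $\eta uL_0+\alpha\mathbb E_\nu c>b$, because $\mathbb E_\nu c>\kappa\ge\mathbb E_{\mu_1}c$. For large $M$, some mixture of the two has mean cost exactly $b_M$ and so belongs to $\mathcal B$.

Now let $h$ be any robust predictor and $p:=h(x_1)$. The last two paragraphs give $\alpha\ell(p,\nu)\le V\le\alpha v+b_M/L_0$. On the other hand,
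$$v-\gamma\le\ell(p,q)=\lambda\ell(p,z)+(1-\lambda)\ell(p,\nu).$$
Together these imply $\alpha\ell(p,z)\ge\alpha(v-\gamma/\lambda)-b_M/(\lambda L_0)$. By the triangle inequality,
$$R_{\mathbb P}(h)\ge\alpha\Big(v-\frac\gamma\lambda\Big)-\frac{b_M}{\lambda L_0}-\alpha\,\ell\big(z,\mathbb P(\cdot\mid x_1)\big).$$
The two subtracted terms do not depend on $h$. Their sum has a limit of at most $2(1-\eta)r/\lambda+\eta r<2r/\lambda$. Any sufficiently large finite $M$ therefore gives Eq. (4). ∎

We will use one special case twice. Let $\{z,z'\}$ be an edge of length $D'$. Take $q$ uniform on it, $c:=s\,\ell(z,\cdot)/D'$ with $s>0$, and $\lambda=\eta\le\frac12$. Then $v=D'/2$, and $\gamma=0$ by the triangle inequality. Also $0<\mathbb E_{\mu_1}c\le\kappa=s/2$ and $u_1\le D'e^{-s}$. Given an $(L,u)$-source with $u=(1-\eta)r/\eta$, we obtain
$$LD'e^{-s}\le\frac{\eta s}2\quad\Longrightarrow\quad\Pi(r)\ge(1-\eta)^2D'\min\Big\{\frac{rL}s,\frac12\Big\}-\frac{2r}\eta.\tag{10}$$

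**Theorem 1** (restated). *For directed trees, $\Pi(r)$ and $\overline\Pi(r)$ are asymptotic to $n\min\{r\Lambda/\log(n\Lambda),1/2\}$ if $r=o(n/\log n)$, and to $n$ if $r\log n/n\to\infty$.*

*Proof.* For the upper bound in (a), apply Proposition 2 with $t=n\Lambda/\log^2(n\Lambda)$, together with Lemma 8(a). The first term is at most $(1+o(1))\,nr\Lambda/\log(n\Lambda)$. The second is at most $n/2+o(n)$, because $r(\Lambda+1)\le\max\{r,1\}(1+2\log n)$. The upper bound in (b) follows from $\ell\le n$.

For the lower bounds we may assume $r=o(n)$. In case (b), this is achieved by replacing $r$ with $\min\{r,n/\sqrt{\log n}\}$, since $\Pi$ is nondecreasing. Fix $\eta\le\frac12$ and put $u=(1-\eta)r/\eta$.

*The source.* Let $m=\lfloor n/2\rfloor$. Let $F_0$ be the face that allows only the chain $0\to1\to\dots\to m$ and the arcs $(i,j)$ with $1\le i\le m<j$. Each word $j>m$ chooses freely among $m$ heads. Let $z_0$ choose head $1$ throughout. Each such word differs from $z_0$ with odds $(m-1)e^{-L}$. So the mean distance equals $u$ at
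$$L=\log\frac{(m-1)(n-m-u)}u=\Lambda+O_\eta(1),$$
and $L\sim\Lambda$ because $\Lambda\to\infty$.

*The target for (a).* Allow only the arcs $(0,1)$, $(0,n)$ and those between consecutive words, and require root degree one. This defines a face in both families, since root degree at least one is a valid inequality. Its members are the two chains of Eq. (5), which share no arc.

Apply Eq. (10) with $D'=n$ and $s=\log(n\Lambda)$. Its condition holds for large $n$, because $Lne^{-s}=L/\Lambda\to1$. The term $2r/\eta$ is negligible against both $n$ and $nr\Lambda/s$. Letting $n\to\infty$ and then $\eta\to0$ proves (a).

*The target for (b).* Fix $k\ge2$ and set $\lambda=\eta=1/(k+1)$. Let $F_1$ be the face of trees with root degree one that use only
$$(0,1),\qquad(0,n),\qquad(j,j+1)\ \text{for }1\le j<n,\qquad(i,j)\ \text{for }1\le j<i\le\min\{j+k,n\}.$$
The only member of $F_1$ containing $(0,1)$ is the forward chain $z$. Indeed, word $n$ must then have head $n-1$. Inductively, if all words above $j$ descend from $j$, then $j$ must have head $j-1$.

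Define $q$ as follows. With probability $\lambda$, return $z$. Otherwise use $(0,n)$, and let each $j<n$ choose a uniform head in $\{j+1,\dots,\min\{j+k,n\}\}$. For each $j\le n-k$, all $k+1$ allowed heads then have marginal $1/(k+1)$. Hence
$$\langle q,y\rangle\ge\frac{n-k}{k+1}\ \text{ on }F_1,\qquad\langle q,y\rangle\le\frac{n-k}{k+1}+k\ \text{ on }\mathcal Y .$$
It follows that $\gamma\le k$ and $v\ge nk/(k+1)-k$.

Let $c(y):=s\,y_{(0,n)}$ with $s=2n\log(k+1)$, so that $\kappa=(1-\lambda)s$. Since $|F_1|\le(k+1)^n$, the distribution $\mu_1$ puts mass at most $(k+1)^{-n}$ outside $z$. Also $L=\Theta(\log n)$. The conditions of Proposition 3 therefore hold for large $n$, and $rL/\kappa\to\infty$. Eq. (4) gives $\liminf\Pi(r)/n\ge(k/(k+1))^2$. Letting $k\to\infty$ proves (b). ∎

**Proposition 4** (restated). *For directed trees, large $n$ and $r\in(0,1]$, three features suffice to force true risk $rn/15$ under every decoder while $R^*\le r$.*

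*Proof.* Let $z_0$ attach word $1$ to the root and all other words to word $1$. Let $\mu_L\propto e^{-L\ell(z_0,\cdot)}$ on all of $\mathcal Y$. The analogous tree $z_0'$ centered at word $n$ is at distance $n$ from $z_0$. So as $L$ ranges over $\mathbb R$, the mean distance $\ell(z_0,\mu_L)$ decreases continuously through $(0,n)$. Choose $L_1$ and $L_2$ at which it equals $\rho_1:=1/2$ and $\rho_2:=n/4$.

At least $(n-1)(n-2)$ trees are at distance one from $z_0$, so $L_1\ge\log((n-1)(n-2))$. The entropy of $\mu_{L_2}$ is at least $L_2\rho_2$, because its partition function is at least $1$. Lemma 8(a) then gives $L_2\le\log(4en)$. Therefore $L_1-L_2\ge\log n-O(1)$.

Let $F=\{z,z'\}$ be the edge in Eq. (5), and let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\mathbb R^3$. Use five inputs, with
$$\phi(x_i,y):=-\ell(z_0,y)\,\mathbf e_i\quad(i=1,2,3),\qquad\phi(x_\pm,y):=\pm2y_{(0,n)}(\mathbf e_1-\mathbf e_2)-\chi_F(y)\,\mathbf e_3 .$$
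For $i=1,2$, give $x_i$ mass $r/(3\rho_i)$. Give each of $x_\pm$ mass $r/14$. For large $n$ these masses sum to less than one, and $x_3$ receives the rest. Set $\theta_0=(L_1,L_2,M)$.

As $M\to\infty$, the label at $x_3$ concentrates on $z_0$ and the labels at $x_\pm$ concentrate on $F$. The odds favor $z'$ at $x_+$ and $z$ at $x_-$ by a factor $e^{2(L_1-L_2)}=\Omega(n^2)$. Fix $M$ large. The mean distances from these favored trees are then $O(1/n)$, and $R^*\le2r/3+O(r/n)\le r$.

We show that every minimizer of Eq. (2) has $\theta_1=\theta_2=1$. At $x_i$ with $i\in\{1,2\}$, the conditional objective is
$$f_i(\theta_i)=\Gamma(\theta_i)+\theta_i\rho_i,\qquad\Gamma(t):=\min_p\max_y\ \ell(p,y)-t\,\ell(z_0,y).$$
Taking $y=z_0$ gives $\Gamma\ge0$, and taking $p=z_0$ gives $\Gamma(1)=0$. Averaging over $y\in\{z_0,z_0'\}$ gives $\Gamma(t)\ge(1-t)n/2$. Since $\rho_i\le n/4$, it follows that
$$f_i(t)-f_i(1)\ge\rho_i|t-1|\qquad\forall\,t\in\mathbb R.$$

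Put $\xi:=|\theta_1-1|+|\theta_2-1|$, and replace $(\theta_1,\theta_2)$ by $(1,1)$. The contribution of $x_1$ and $x_2$ decreases by at least $r\xi/3$. At $x_\pm$, the score changes by a function of $y$ with oscillation at most $2\xi$. So the contribution of $x_\pm$ increases by at most $2r\xi/7$. The contribution of $x_3$ does not change. Since $2/7<1/3$, every minimizer has $\xi=0$.

The learned arc scores at $x_+$ and $x_-$ thus coincide, and a decoder returns the same distribution $p$ at both. Since $\ell(p,z)+\ell(p,z')\ge n$, its true risk is at least $(r/14)(n-O(1/n))\ge rn/15$. ∎

**Theorem 5** (restated). *For spanning trees and $r=o(n)$, $\Pi(r)\sim\overline\Pi(r)\sim\min\{r\Lambda'/\log\Lambda',n\}$.*

*Proof.* Note that $\Lambda'\to\infty$. Fix an input with conditional distribution $\mu$ and Bayes tree $z$, and let $\rho:=\ell(z,\mu)=\sum_{a\notin z}\bar\mu_a$. By Eq. (6), $\mu(y)\le\prod_{a\in y\setminus z}\bar\mu_a$. Hence for $t>1$,
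$$\ell(z,y)\log t+\log\mu(y)\le\sum_{a\in y\setminus z}\log(t\bar\mu_a)\le t\rho .$$
Eq. (3) gives $V\le(H+tr)/\log t$. Take $t=\Lambda'/\log\Lambda'$. Together with Lemma 8(b) and $V\le n$, this proves the upper bound.

For the lower bound, fix $k\ge2$, and set $\lambda=\eta=1/k$ and $u=(1-\eta)r/\eta$.

*The source.* Let $F_0=\mathcal Y$ and let $z_0$ be a path through all $N=n+1$ nodes. Give its edges weight $1$ and all other edges weight $t:=e^{-L}$. The nonzero Laplacian eigenvalues of the path are
$$\sigma_i=4\sin^2\frac{\pi i}{2N}\le\min\Big\{4,\frac{10i^2}{n^2}\Big\},\qquad1\le i\le n .$$
The weighted Laplacian has the same eigenvectors, with eigenvalues $\sigma_i+t(N-\sigma_i)$. By the formula for the marginals, the expected overlap with $z_0$ is $\sum_i\sigma_i/(\sigma_i+t(N-\sigma_i))$. For $n\ge6$, the mean distance from $z_0$ is therefore
$$\sum_{i=1}^n\frac{t(N-\sigma_i)}{\sigma_i+t(N-\sigma_i)}\ \ge\ \sum_{i=1}^n\frac\tau{\tau+i^2},\qquad\tau:=\frac{tn^3}{20}.$$
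Choose $t$ so that $\tau=16u(1+u)$. If $u\le\frac12$, the first term is at least $u$. Otherwise each of the first $\lceil2u\rceil$ terms is at least $\frac12$, and $\lceil2u\rceil\le n$ for large $n$. We obtain an $(L,u)$-source with $L=\Lambda'+O_\eta(1)$.

*The target.* Let $F_1$ be the face of trees that contain the path $0,1,\dots,k$ and otherwise use only edges $\{i,j\}$ with $1\le i\le k<j$. Each $j>k$ attaches to exactly one of the hubs $1,\dots,k$. Let $q$ be uniform on the $k$ trees in which all these nodes choose the same hub, and let $z$ be one of them.

Under $q$, the $k$ path edges have marginal $1$ and the hub edges have marginal $1/k$. Hence $\langle q,y\rangle\le k+(n-k)/k$ on $\mathcal Y$, with equality on $F_1$. So $v=(n-k)(1-1/k)$ and $\gamma=0$.

Let $c:=s\,\ell(z,\cdot)$ with $s=\log\Lambda'$. Then
$$\kappa=sv,\qquad u_1\le(n-k)(k-1)e^{-s}=kv/\Lambda',\qquad\mathbb E_{\mu_1}c=su_1 .$$
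The conditions of Proposition 3 hold for large $n$, and
$$\Pi(r)\ge(1-\eta)^2\min\{v,\ rL/\log\Lambda'\}-2kr .$$
The last term is negligible. Let $n\to\infty$ and then $k\to\infty$. ∎

**Theorem 6** (restated). *For fixed $\mathcal Y$ and $r\to0$, $\Pi(r)\sim\overline\Pi(r)\sim(D/\delta)\,r\log(1/r)/\log\log(1/r)$.*

*Proof.* Let $K$ be the diameter of $\mathcal Y$. Fix an input with conditional distribution $\mu$ and Bayes output $z$, and let $\rho:=\ell(z,\mu)$. We claim that for all $t>2$ and $y\in\mathcal Y$,
$$\ell(z,y)\le\frac{D\log(1/\mu(y))}{\log(t-1)}+\frac{Kt\rho}\delta.\tag{11}$$
If $\rho\ge\delta/t$, the second term suffices. Otherwise $\mu(z)>1-1/t$. The affine function $g(y):=\log(\mu(z)/\mu(y))$ then vanishes at $z$ and is at least $\log(t-1)$ at every other output.

The edges at a vertex of a polytope generate its tangent cone. So $y-z=\sum_i\omega_i(y_i-z)$ with $\omega_i\ge0$, where each $\{z,y_i\}$ is an edge. Since $\ell(z,\cdot)$ and $g$ are affine and vanish at $z$,
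$$\ell(z,y)=\sum_i\omega_i\,\ell(z,y_i)\le D\sum_i\omega_i\le\frac{D\,g(y)}{\log(t-1)}.$$
As $g(y)\le\log(1/\mu(y))$, Eq. (11) follows.

By Eq. (3), $V\le DH/\log(t-1)+Ktr/\delta$. Take $t=\log(1/r)/(\log\log(1/r))^2$ and apply Lemma 8(c) to obtain the upper bound.

For the lower bound, fix $\eta\le\frac12$ and put $u=(1-\eta)r/\eta$. A shortest edge is an $(L,u)$-source with
$$L=\delta^{-1}\log(\delta/u-1)\sim\delta^{-1}\log(1/r).$$
Apply Eq. (10) to a longest edge with $s=\log\log(1/r)$. Its condition holds for small $r$, since $LDe^{-s}=O(1)$. Also $rL/s\to0$ and $L/s\to\infty$. Hence $\Pi(r)\ge((1-\eta)^2-o(1))\,DrL/s$. Let $\eta\to0$. ∎

**Proposition 7** (restated). *Sampling from any member of $\mathcal B$ has worst-case risk at most $2V$. Appending the feature $\ell(f(x),y)$ bounds the true risk of every robust predictor by $R_{\mathbb P}(f)$.*

*Proof.* (a) Let $h$ be robust and $\mathbb Q\in\mathcal B$. At each input,
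$$\ell\big(\mathbb Q^\circ(\cdot\mid x),\mathbb Q(\cdot\mid x)\big)\le\ell\big(h(x),\mathbb Q^\circ(\cdot\mid x)\big)+\ell\big(h(x),\mathbb Q(\cdot\mid x)\big).$$
Each term on the right has expectation at most $V$.

(b) Every $\mathbb Q$ in the new ambiguity set satisfies $R_{\mathbb Q}(f)=R_{\mathbb P}(f)$. So the new minimax value is at most $R_{\mathbb P}(f)$. The new set still contains $\mathbb P$, so this value bounds the true risk of every robust predictor. ∎
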